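# Multilevel Computation of Nonlinear Normalizing Constants in High Dimensions at Small Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ensemble Kalman–Bucy estimators of normalizing constants are cheap in high dimensions, but for nonlinear models they do not in general converge to the true value. In this article we compute the true value by a deterministic multilevel method. We consider $d$ diffusions with local quadratic interactions, partially observed up to time $T$. We assume uniform detectability, a Gaussian prior at the scale of the noise, and a nonlinearity which, in units of the noise, is below an inverse power of the logarithm of the problem size. For any $\eta>0$, a relative error $\epsilon$ then costs $\mathcal O((dT)^{1+\eta}\epsilon^{-\eta})$ for discrete observations at a small fixed spacing, and $\mathcal O((dT)^{3/2+\eta}\epsilon^{-1-\eta})$ for continuous observations, up to a polynomial factor in the range of the signal. The latter exponents are optimal up to $\eta$ among methods which read the data at prescribed times. The result applies to the stochastic Lorenz 96 model with any fixed forcing, two thirds of the sites observed, and polylogarithmically small noise.

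**Keywords**: Normalizing Constant, Nonlinear Filtering, Multilevel Methods, Curse of Dimensionality, Lorenz 96

## 1 Introduction

The normalizing constant (NC) of a filtering problem is the likelihood of the data, on which parameter estimation and model comparison rest. Particle filters estimate it consistently, but they typically need a number of particles exponential in the dimension [4]. Crisan et al. [8] therefore proposed an estimator based on the ensemble Kalman–Bucy filter (EnKBF). Ruzayqat, Chada and Jasra [19] gave a multilevel version and used it to fit the stochastic Lorenz 63 and 96 models.

The theory in both works is for linear signals. For a nonlinear signal, neither a finer time step nor a larger ensemble removes the error of the Gaussian approximation. The log-NC is a sum over $d$ sites and $T$ units of time, so even a very small systematic error per site eventually destroys the estimate.

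Other approaches leave this difficulty in place. Local particle methods [11, 18] approximate marginals under weak interactions, with a bias at each site. The localized EnKBF tracks a signal that is fully observed with small noise [20], but this does not control its likelihood. Gaussian approximations for chaotic systems are justified on a fixed time interval in [17], and a second-order expansion for the Lorenz 63 filter is developed in [14]. For general Laplace integrals, expansions of the logarithm are now known when the dimension is almost as large as the inverse noise variance [13].

We use locality to let the dimension and the horizon be as large as a stretched exponential of the inverse noise variance. We are not aware of a published method which computes the NC of the Lorenz 96 model in this regime at a cost polynomial in $d$ and $T$.

Our levels are the Taylor coefficients of the log-density of the filter along a path of models, which joins independent Ornstein–Uhlenbeck processes to the model of interest. Expanding a logarithm along such a path, after a conformal change of variable, is Barvinok's interpolation method for partition functions [3]. Computing its coefficients from connected clusters is due to Patel and Regts [16]. The logarithmic form of the filtering equation [12] and polynomial log-densities [5] are also classical. The new step is a bound for a degree-truncated filtering equation with complex coefficients. It is uniform in time, and it follows from detectability rather than from weak interaction.

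### 1.1 Contributions

- We introduce a deterministic multilevel NC estimator for local quadratic models. Under assumptions (A1)–(A3) below and polylogarithmically small nonlinearity, it attains the costs stated in the abstract (Theorem 3.1).
- For continuous observations, we show that order $(dT)^{3/2}\epsilon^{-1}$ prescribed data values are necessary, already for a linear model in our class (Proposition 3.1).
- We verify the assumptions for two small-noise regimes of the Lorenz 96 model. We also bound the error of parameter posteriors built from the estimator (Corollaries 4.1 and 4.2).

### 1.2 Outline

Section 2 describes the model. Section 3 constructs the estimator and states the main results. Section 4 treats the Lorenz 96 model and parameter estimation, and Section 5 concludes. All proofs are in the Appendix.

## 2 Model and Background

In this section we fix the model, written in units in which both noises are standard, and state our assumptions.

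### 2.1 Filtering Model

The coordinates are indexed by the $d$ vertices of a graph $\Gamma$, with closed balls $\mathsf B(i,s)$. We write $|\cdot|$, $|\cdot|_\infty$ and $\|\cdot\|$ for the Euclidean, maximum and Euclidean operator norms. We set $u\cdot v=\sum_iu_iv_i$, also for complex vectors. The signal is a non-explosive solution of

$$dX_t=f(X_t)\,dt+dW_t,\qquad X_0\sim\mathcal N(m_0,p_0I).$$

Let $\Pi$ be the projection onto a set of observed coordinates. Let $V$ be a standard Brownian motion on these coordinates, independent of $(X_0,W)$. For $T\ge1$ we consider continuous or discrete observations:

$$\textbf{(C)}\quad dY_t=\Pi X_t\,dt+dV_t,\qquad t\le T,$$

$$\textbf{(D)}\quad Y_{k\tau}-Y_{(k-1)\tau}=\tau\,\Pi X_{k\tau}+V_{k\tau}-V_{(k-1)\tau},\qquad 1\le k\le T/\tau\in\mathbb N.$$

In case (C), let $\omega$ be Lebesgue measure on $(0,T]$. In case (D), let $\omega=\tau\sum_k\delta_{k\tau}$, and read $dY$ as the measure which puts the $k$th increment at time $k\tau$. The NC is

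$$Z(Y)=\mathbb E_Y\Big[\exp\Big(\int X_t\cdot dY_t-\frac12\int|\Pi X_t|^2\,\omega(dt)\Big)\Big],$$

where $\mathbb E_Y$ integrates over the signal with the data fixed. It is the density of the law of $Y$ with respect to that of $V$ [2, Chapter 3]. Let $\tilde{\mathbb E}$ denote expectation when $Y$ has the law of $V$. Then any estimator $\widehat Z(Y)$ satisfies

$$\mathbb E\big|\widehat Z/Z-1\big|=\tilde{\mathbb E}\big|\widehat Z-Z\big|.\tag{2.1}$$

### 2.2 Assumptions

Let $M\ge2$, $R\ge1$, $\sigma\ge0$ and $\epsilon\in(0,1/2)$.

**(A1)** We have $|\mathsf B(i,s)|\le M(1+s)^M$ and $p_0\in[1/M,M]$. Each $f_i$ is a polynomial of degree at most two in the variables of $\mathsf B(i,1)$. Its second derivatives are bounded by $\sigma$, and $|f_i(0)|\le R$.

**(A2)** For $|x|_\infty\le R$ we have $|\partial_jf_i(x)|\le M$ and

$$v\cdot\nabla f(x)v\le M|\Pi v|^2-|v|^2/M,\qquad v\in\mathbb R^d.$$

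**(A3)** We have $\mathbb P(\sup_{t\le T}|X_t|_\infty>R)\le\epsilon$.

Assumption (A2) is a detectability condition. It allows unstable dynamics, since only the unobserved directions must be damped. We measure the problem size by

$$\mathcal S=\frac{dTR}{\epsilon}\ \text{ in case (C)},\qquad\mathcal S=\frac{dTR}{\tau\epsilon}\ \text{ in case (D)},\qquad\Lambda=2+\log\mathcal S .$$

## 3 Normalizing Constant Estimation

In this section we construct a crude single-level estimator, and then a hierarchy which corrects it. The method uses a small constant $\kappa\in(0,1)$ and a large constant $A$. Set

$$L=\lceil A^2\Lambda\rceil,\qquad n=8+\Big\lceil\frac{4\Lambda}{A\log\Lambda}\Big\rceil,\qquad N=M(1+2L)^M,\qquad r=L^2\sqrt N,\qquad T_1=T+L.$$

Here $L$ is the number of levels and $n$ is a polynomial degree. The time step is

$$\Delta=T\big/\big\lceil TL(R+r)\sqrt{dT}/\epsilon\big\rceil\ \text{ in case (C)},\qquad\Delta=\tau/\lceil\tau R\rceil\ \text{ in case (D)}.$$

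We call $I_k=((k-1)\Delta,k\Delta]$ a cell. In case (C), let $\overline Y(dt)$ spread the increment of $Y$ over each cell uniformly on that cell. In case (D), let $\overline Y(dt)=dY_t$.

### 3.1 Single-level Estimator

Starting from $m_0$ and $a_0=0$, define for $k\le T/\Delta$

$$\iota_k=\overline Y(I_k)-\omega(I_k)\Pi m_{k-1},\qquad m_k=m_{k-1}+\Delta f(m_{k-1})+M\iota_k,\qquad a_k=(1-\Delta)a_{k-1}+\iota_k.\tag{3.1}$$

We say that the data are *accepted* if $|m_k|_\infty\le R+L$ and $|a_k|_\infty\le L$ for all $k$. The reference trajectory $y_t$ interpolates the values $m_k-Ma_k$ linearly, so that $\dot y_t=f(m_{k-1})+Ma_{k-1}$ on $I_k$. Set

$$U_0=\int y_t\cdot\overline Y(dt)-\frac12\int|\Pi y_t|^2\,\omega(dt).$$

This has the form of the log-NC estimator of [8, 19], with $y$ in place of the ensemble mean.

### 3.2 Multilevel Estimator

For $t\le T$ put

$$g_t(z)=f(y_t+z)-\dot y_t+z,\qquad h(dt)=\overline Y(dt)-\Pi y_t\,\omega(dt),$$

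and let $g$, $h$ and $\omega$ vanish on $(T,T_1]$. For fixed data, $z_t=X_t-y_t$ solves $dz_t=(g_t(z_t)-z_t)dt+dW_t$. We continue $z$ to time $T_1$ by this equation.

Let $\phi$ be the density of $\mathcal N(0,I/2)$, and write the unnormalized filter of $z_t$ as $e^{\Phi}\phi$. Formally, $\Phi$ solves the following equation with $\lambda=1$ and with $\mathsf T_n$ omitted:

$$d\Phi=\Big\{\mathcal L\Phi+\mathsf T_n\big[(\tfrac12\nabla\Phi-\lambda g)\cdot\nabla\Phi\big]\Big\}dt+\lambda\,\Theta(dt),\qquad\Phi(0)=\lambda\Phi_{\rm in}.\tag{3.2}$$

Here $\mathsf T_n$ deletes the monomials of degree above $n$, and

$$\mathcal L=\tfrac12\nabla\cdot\nabla-z\cdot\nabla,\qquad\Phi_{\rm in}=\Big(1-\frac1{2p_0}\Big)|z|^2-\frac d2\log(2p_0),$$

$$\Theta(dt)=(2g\cdot z-\operatorname{div}g)\,dt+z\cdot h(dt)-\tfrac12|\Pi z|^2\omega(dt).$$

For linear $f$, this is the Kalman–Bucy filter in information form. After time $T$ the mass is conserved and $\Phi$ flattens to a constant, which performs the final integration over $\mathbb R^d$.

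Let $\alpha_0=1-e^{-1/\kappa}$ and

$$\psi(w)=-\kappa\log(1-\alpha_0w)=\sum_{l\ge1}\psi_lw^l,\qquad\psi_l=\kappa\alpha_0^l/l .$$

Then $\psi(0)=0$ and $\psi(1)=1$. Substituting $\lambda=\psi(w)$ and $\Phi=\sum_{l\ge1}w^l\Phi_l$ in (3.2) gives the levels

$$d\Phi_l=\Big\{\mathcal L\Phi_l+\mathsf T_n\sum_{k=1}^{l-1}(\tfrac12\nabla\Phi_k-\psi_kg)\cdot\nabla\Phi_{l-k}\Big\}dt+\psi_l\,\Theta(dt),\qquad\Phi_l(0)=\psi_l\Phi_{\rm in}.\tag{3.3}$$

Each level is a linear equation driven by the lower ones. We will see that it involves only monomials of spatial range at most $2l$, and that it can be integrated exactly.

> **Algorithm 1: Multilevel Estimation of the Normalizing Constant**
>
> 1. **Input:** the model, the increments of $Y$, and the parameters above.
> 2. **Initialize:** run (3.1). If the data are not accepted, return $\widehat Z=0$.
> 3. **Iterate:** on each cell, and then on $(T,T_1]$, solve (3.3) for $l=1,\dots,L$.
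> 4. **Output:** with $\bar\xi=T\Delta\operatorname{tr}(\Pi)/12$ in case (C) and $\bar\xi=0$ in case (D), return
> $$\widehat Z=\exp\Big(U_0+\bar\xi+\sum_{l=1}^L\Phi_l(T_1,0)\Big).$$

We can now state our main result. Cost is the worst-case number of real arithmetic operations, including evaluations of elementary functions.

**Theorem 3.1.** *For every $M\ge2$ there are $\tau_0,\kappa,\mathsf C>0$, and for every $\eta\in(0,1/2)$ there are $A,\mathsf C_\eta<\infty$ depending only on $(M,\eta)$, with the following property. Assume (A1)–(A3), that $\tau\le\tau_0$ in case (D), and that*

$$\sigma\le\Lambda^{-A}.$$

*Then $\mathbb E|\widehat Z/Z-1|\le\mathsf C\epsilon$, and the cost of Algorithm 1 is at most*

$$\mathsf C_\eta\,\mathcal S^\eta\,dT\,(R+\tau^{-1})\quad\text{in case (D)},\qquad\mathsf C_\eta\,\mathcal S^\eta\,R\,(dT)^{3/2}\epsilon^{-1}\quad\text{in case (C)}.$$

The larger exponents in case (C) are the price of reading the data.

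**Proposition 3.1.** *In case (C), let $f(x)=-x$, $\Pi=I$, $m_0=0$, $p_0=1/2$ and $T\in\{2,3,\dots\}$. There are absolute constants $\mathsf c,\epsilon_0>0$ such that the following holds. Suppose that a non-negative, possibly randomized, estimator uses only $Q$ values $Y_t(i)$ at pairs $(t,i)$ fixed in advance, and that $\mathbb E|\widehat Z/Z-1|\le\epsilon\le\epsilon_0$. Then $Q\ge\mathsf c\,(dT)^{3/2}\epsilon^{-1}$.*

**Remark 3.1.** At a fixed $\sigma>0$, Theorem 3.1 covers problem sizes up to $\exp(\sigma^{-1/A}-2)$. It does not assert convergence as $\epsilon\to0$ at fixed noise. Our constants are very large, so the theorem concerns complexity and makes no claim about practical performance.

## 4 Applications

In this section we return to the high-dimensional example of [19], and to the inference problem which motivated it.

### 4.1 Stochastic Lorenz 96 Model

For $i\in\mathbb Z/d\mathbb Z$ and $d\ge4$, consider

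$$dx_i=\big((x_{i+1}-x_{i-2})x_{i-1}-x_i+\theta\big)dt+\sqrt q\,dW_i,\qquad x(0)\sim\mathcal N(\mu,\sqrt{q\delta}\,I),$$

where $|\theta|,|\mu|_\infty\le K$. The observations are as in (C) or (D), with $\sqrt\delta\,V$ in place of $V$. We treat two regimes:

- **(a)** $q=\delta$, and any two unobserved sites are at distance at least 3 on the ring. This includes the two-out-of-three pattern of [15].
- **(b)** $q>0$ is fixed and every site is observed.

**Corollary 4.1.** *Fix $K\ge1$ and $\eta\in(0,1/2)$. There are $A',\mathsf C'$, independent of $(d,T,\epsilon,\delta)$, such that if*

$$\delta\le\big(2+\log(dT/\epsilon)\big)^{-A'},$$

*then Algorithm 1, applied after rescaling, satisfies $\mathbb E|\widehat Z/Z-1|\le\mathsf C'\epsilon$ in the following settings.*

1. *In regimes (a) and (b) with continuous observations, at cost at most $\mathsf C'\delta^{-2}(dT)^{3/2+\eta}\epsilon^{-1-\eta}$.*
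2. *In regime (a) with discrete observations at a fixed spacing $\tau\le\tau_0(K)$, at cost at most $\mathsf C'\delta^{-1}(dT)^{1+\eta}\epsilon^{-\eta}$.*

In particular, the chaotic value $\theta=8$ is allowed.

### 4.2 Parameter Estimation

Let the drift depend measurably on a parameter $\theta$ with prior $\pi$. Let $\pi^Y\propto Z_\theta(Y)\pi(d\theta)$ be the posterior. Let $\widehat\pi^Y\propto\widehat Z_\theta(Y)\pi(d\theta)$, with $\widehat\pi^Y=\pi$ if this measure vanishes.

**Corollary 4.2.** *Suppose that the assumptions of Theorem 3.1 hold for every $\theta$, with the same $M$ and $\epsilon$. If $(\theta,Y)$ is drawn from the Bayesian model, then $\mathbb E\|\widehat\pi^Y-\pi^Y\|_{\rm TV}\le\mathsf C\epsilon$.*

No identifiability is needed, and the dimension of $\theta$ is arbitrary. The corollary does not address the cost of sampling from $\widehat\pi^Y$.

## 5 Conclusion

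For detectable local quadratic models with polylogarithmically small nonlinearity and a concentrated prior, the true NC has no curse of dimensionality. Up to an arbitrarily small power and a factor for the range of the signal, its cost is that of reading $d$ numbers at each required observation time.

Three questions remain. The first is whether the noise threshold can be made independent of $d$ and $T$, which would require a separate treatment of rare regions with large fluctuations. The second is the extension to diffuse priors. The third is whether the first few levels, built around an EnKBF mean, give a useful correction in practice.

## Appendix

Appendix A treats the reference trajectory and Appendix B bounds the levels. Appendix C proves Theorem 3.1, and Appendix D proves the remaining statements.

In Appendices A–C we work under the assumptions of Theorem 3.1. The constants $\mathsf C,\mathsf c>0$, and those in $\mathcal O(\cdot)$, depend only on $M$. For vectors, $\mathcal O(\cdot)$ refers to $|\cdot|_\infty$. We first choose $\tau_0$ and $\kappa$ small, and then $A$ large.

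Put $\rho=\Lambda^{A/2}$ and $\rho'=\rho/N$. Since $\Lambda\ge2$, we have $L,N,r\le\Lambda^{\mathsf C\log A}$. Hence, for large $A$,

$$\sigma\rho^2\le1,\qquad r/\rho'\le\Lambda^{-A/4},\qquad n\le L,\qquad R\Delta\le1.$$

We call a quantity *negligible* if it is at most $e^{\mathsf CA\Lambda-\mathsf cL}$. For large $A$, such a quantity is at most $\epsilon$. Each of $d,T_1,R,N,\rho$ and $1/\Delta$ is at most $e^{\mathsf CA\Lambda}$, so multiplication by these preserves negligibility.

## A Analysis for the Reference Trajectory

We begin with a standard argument of Combes–Thomas type [7], which turns Euclidean stability into stability in the maximum norm.

**Lemma A.1.** *Suppose that $|G_t(i,j)|\le\mathsf Ce^{-\mathsf c\operatorname{dist}(i,j)}$, and that the propagator of $\dot x=G_tx$ from $s$ to $t$ has norm at most $\mathsf Ce^{-\mathsf c(t-s)}$. Let $x_t=x_0+\int_0^tG_sx_s\,ds+F_t$, where $F_0=0$ and $|F_t-F_s|_\infty\le b$ for $|t-s|\le1$. Then $\sup_t|x_t|_\infty\le\mathsf C(|x_0|_\infty+b)$.*

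*Proof.* The norm $\max_i\sum_j|G(i,j)|e^{\mu\operatorname{dist}(i,j)}$ is submultiplicative. By (A1), it is bounded on the matrices $G_t$ for a small $\mu>0$. The entries of the propagator are therefore bounded both by $e^{\mathsf C(t-s)-\mu\operatorname{dist}(i,j)}$ and by $\mathsf Ce^{-\mathsf c(t-s)}$.

A weighted geometric mean of these bounds decays exponentially in both time and distance. Summing over $j$ gives exponential stability in $|\cdot|_\infty$. By Grönwall's lemma, the forcing on one unit interval contributes $\mathcal O(b)$ up to the end of that interval. Afterwards its contribution decays exponentially, and we sum over the intervals. ∎

Write $g_t(z)=c_t+\nabla g_t(0)z+B_t(z)$, with $B_t$ homogeneous of degree two. Define

$$H_t^\lambda=-I+\lambda\nabla g_t(0),\qquad u_t=\int_{(0,t]}e^{-(t-s)}h(ds).$$

**Lemma A.2.** *Suppose that the data are accepted. Then $|y_t|_\infty\le R+\mathsf CL$, $c_t=\mathcal O(L)$ and $u_t=\mathcal O(Le^{-(t-T)_+})$. Each coordinate of $h$ has total variation at most $\mathsf CLT/\Delta$. Moreover $\|\nabla g_t(0)\|\le\mathsf C$, $|B_t(z)|\le\mathsf C\sigma|z|^2$, and for $s\in[0,1]$ and $v\in\mathbb R^d$,*

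$$v\cdot H_t^sv\le sM|\Pi v|^2\,1_{t\le T}-|v|^2/(2M).\tag{A.1}$$

*Proof.* Within distance $\mathcal O(r)$ of the cube in (A2), $\nabla f$ differs from its value at the nearest point of the cube by at most $\mathsf C\sigma r\le1/(2M)$ in norm. Thus $f(m_{k-1})=\mathcal O(R+L)$, and $y_t-m_{k-1}=\mathcal O(L)$ on $I_k$. It follows that $c_t=f(y_t)-f(m_{k-1})-Ma_{k-1}=\mathcal O(L)$.

For $t\le T$ we have $H_t^s=-(1-s)I+s\nabla f(y_t)$, and afterwards $H^s_t=-I$. This gives (A.1). The bounds on $\nabla g_t(0)$ and $B_t$ hold because $\Gamma$ has bounded degree.

Finally, $\iota_k=a_k-a_{k-1}+\Delta a_{k-1}$ and $h(I_k)=\iota_k+\mathcal O(L)\omega(I_k)$. In case (C) the same relation holds proportionally on parts of cells. Hence $h(I)=\mathcal O(L)$ for every interval $I$ of length at most one, and each coordinate of $h$ has variation $\mathcal O(L)$ on each cell. Integration by parts on unit intervals gives the bound on $u_t$. ∎

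Define the tube

$$\mathcal T=\Big\{\sup_{t\le T_1}|z_t|_\infty<r,\ \ |z_{T_1}|_\infty\le L\Big\}.$$

**Lemma A.3.** *Under the joint law of the signal and the data, with probability at least $1-2\epsilon$, we have $\sup_{t\le T}|X_t|_\infty\le R$, the data are accepted, and $z\in\mathcal T$.*

*Proof.* We work on the event that $\sup_{t\le T}|X_t|_\infty\le R$, that $|X_0-m_0|_\infty\le\sqrt L$, and that every coordinate of $W$ and $V$ oscillates by at most $\sqrt L$ on each unit interval in $[0,T_1]$. Its complement has probability at most $\epsilon$ plus a negligible quantity. On this event, $X$ oscillates by $\mathcal O(\sqrt L)$ on each cell.

Let $e_k=X_{k\Delta}-m_k$. Then

$$\iota_k=\omega(I_k)\big(\Pi e_{k-1}+\mathcal O(\sqrt L)\big)+\nu_k,$$

where $\nu_k$ is an increment of $V$ or zero. Sums of consecutive $\nu_k$ over at most unit time are $\mathcal O(\sqrt L)$. If $|e_{k-1}|_\infty\le L$, then Taylor's formula and $\sigma L^2\le1$ give

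$$\begin{aligned}e_k-e_{k-1}={}&\int_{I_k}(\nabla f(X_t)-M\Pi)e_{k-1}\,dt+M(\Delta-\omega(I_k))\Pi e_{k-1}\\&+W_{k\Delta}-W_{(k-1)\Delta}-M\nu_k+\mathcal O(\sqrt L)(\Delta+\omega(I_k)).\end{aligned}$$

Suppose that $|e_j|_\infty\le L$ for $j<k$, and put $E=\max_{j\le k}|e_j|_\infty$. The second term on the right vanishes in case (C). In case (D), $e$ varies by $\mathcal O(\tau E+\sqrt L)$ between observations. That term therefore sums to $\mathcal O(\tau^2E+\tau\sqrt L)$ over a complete observation interval, and to $\mathcal O(\tau E)$ over part of one.

By (A2), the symmetric part of $G_t=\nabla f(X_t)-M\Pi$ is at most $-I/M$. Lemma A.1, applied to $e_{\lfloor t/\Delta\rfloor}$, gives $E\le\mathsf C(\sqrt L+\tau E)$ in case (D) and $E\le\mathsf C(\sqrt L+\Delta E)$ in case (C). For small $\tau_0$ and large $A$ we obtain $E\le\mathsf C\sqrt L\le L$, which closes the induction.

Sums of consecutive $\iota_k$ over at most unit time are now $\mathcal O(\sqrt L)$. Summation by parts gives $a_k=\mathcal O(\sqrt L)$. Thus the data are accepted, and $z_t=\mathcal O(\sqrt L)$ on $[0,T]$. Lemma A.1 with $G=-I$ extends this bound to $[0,T_1]$. ∎

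## B Analysis for the Multilevel Hierarchy

Throughout this appendix the data are accepted. For $U\subset\Gamma$, the *system on $U$* is obtained by keeping the terms which belong to sites of $U$ and setting $z_j=0$ for $j\notin U$. It inherits the bounds of Lemma A.2.

Let $\mathcal D=\{\lambda\in\mathbb C:\operatorname{dist}(\lambda,[0,1])<2\kappa\}$. For $\lambda\in\mathcal D$, let $s$ denote the nearest point of $[0,1]$.

### B.1 The Complex Riccati Equation

On any $U$, consider

$$dJ^\lambda=-\big((J^\lambda)^2+J^\lambda H^\lambda+(H^\lambda)^\top J^\lambda\big)dt+\lambda\Pi\,\omega(dt),\qquad J_0^\lambda=\big(2(1-\lambda)+\lambda/p_0\big)I.$$

Put $D^\lambda=H^\lambda+J^\lambda$, $\gamma=1/(16M)$ and $\chi_t=e^{-\gamma(t-T)_+/2}$.

**Lemma B.1.** *For every $U$ and $\lambda\in\mathcal D$, the solution exists on $[0,T_1]$ and satisfies $\|J_t^\lambda-2I\|\le\mathsf C\chi_t$. We have $I/(4M)\le J_t^s\le\mathsf CI$. In the norm $|z|_t=(\bar z\cdot J_t^sz)^{1/2}$, every complex solution of $\dot z=D^\lambda_tz$ satisfies*

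$$|z_{t'}|_{t'}\le e^{-\gamma(t-t')}|z_t|_t,\qquad t'\le t.\tag{B.1}$$

*Proof.* We first take $\lambda=s$. The number $\varpi_t=t\wedge T-\omega((0,t])$ lies in $[0,\tau_0]$, and $\tilde J=J^s+s\varpi\Pi$ is continuous. While $0\le\tilde J\le K_0I$,

$$\dot{\tilde J}=-\tilde J^2-\tilde JH^s-(H^s)^\top\tilde J+s\Pi1_{t\le T}+\mathcal O(\tau_0(1+K_0)).$$

For a large constant $K_0$, this derivative is negative along a unit eigenvector with eigenvalue $K_0$. Along one with eigenvalue $1/(2M)$, it is at least $1/(4M^2)-\mathsf C\tau_0>0$ by (A.1). The spectrum of $\tilde J$ thus stays in $[1/(2M),K_0]$, which gives the bounds on $J^s$.

Along $\dot z=D^sz$ we have $\frac d{dt}|z|_t^2\ge|J^sz|^2\ge4\gamma|z|_t^2$. At an atom of $\omega$, the norm can only increase. This proves (B.1) for $\lambda=s$.

For general $\lambda$, let $F=J^\lambda-J^s$ and $\tilde H=H^\lambda-H^s$. Then $\|F_0\|+\|\tilde H\|\le\mathsf C\kappa$ and

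$$dF=-\big(FD^s+(D^s)^\top F+F^2+J^\lambda\tilde H+\tilde H^\top J^\lambda\big)dt+(\lambda-s)\Pi\,\omega(dt).$$

Let $\mathcal E^\lambda_{t',t}$ map $z_t$ to $z_{t'}$ along $\dot z=D^\lambda z$. The first two terms propagate $F_{t'}$ to $(\mathcal E^s_{t',t})^\top F_{t'}\mathcal E^s_{t',t}$, which decays exponentially. By Duhamel's formula, the running supremum $x$ of $\|F\|$ satisfies $x\le\mathsf C(\kappa+\kappa x+x^2)$. The jumps of $F$ are $\mathcal O(\kappa)$, so for small $\kappa$ a continuity argument gives $x\le\mathsf C\kappa$ throughout. Hence $\|D^\lambda-D^s\|\le\mathsf C\kappa$, and $\frac d{dt}|z|_t^2\ge2\gamma|z|_t^2$ along $\dot z=D^\lambda z$. This proves (B.1).

After time $T$, the matrix $F'=J^\lambda-2I$ solves $\dot F'=-F'-F'D^\lambda$. Thus $F'_t=e^{-(t-T)}F'_T\mathcal E^\lambda_{T,t}$, which gives the factor $\chi_t$. ∎

### B.2 The Truncated Equation on a Window

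The next result is the main estimate. Transport damps the terms of degree $j$ at rate $\gamma j$, and this absorbs the loss of derivatives in all the other terms.

**Lemma B.2.** *Let $|U|\le N$ and $\lambda\in\mathcal D$. Then (3.2) on $U$ has a polynomial solution on $[0,T_1]$, of the form $\Phi=-\frac12z\cdot(J^\lambda-2I)z+\Psi$, where*

$$|\nabla\Psi(t,z)|\le\mathsf CL\sqrt N\,\chi_t\qquad\text{for }z\in\mathbb C^U,\ |z|_\infty\le\rho'.$$

*Proof.* Write $\Psi=\lambda u_t\cdot z+P$, and note that $du=-u\,dt+h(dt)$. Then $P$ is continuous in time and $P(0)$ is constant in $z$. Substitution in (3.2) shows that, up to terms constant in $z$,

$$\partial_tP=-(D^\lambda z)\cdot\nabla P+\mathsf T_n\Big[\tfrac12\nabla\cdot\nabla P+\big(\lambda(u-c-B)+\tfrac12\nabla P\big)\cdot\nabla P+\lambda\varphi\Big],$$

where

$$\varphi=u\cdot z-(D^\lambda z+\lambda B)\cdot u+(c+B)\cdot J^\lambda z-\operatorname{div}B.$$

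For a homogeneous polynomial $p$ of degree $j$, let $\|p\|_t=\sup\{|p(z)|:z\in\mathbb C^U,\ |z|_t\le1\}$. Cauchy's estimate on a disc of radius $1/j$ gives

$$|\nabla p(z)\cdot v|\le ej\,\|p\|_t\,|z|_t^{j-1}|v|_t.\tag{B.2}$$

Let $v_j(t)$ be the norm of the degree-$j$ part of $P(t)$, and set

$$\mathcal N_1=\sum_{j=1}^nj\,v_j\rho^{j-1},\qquad\mathcal N_2=\sum_{j=1}^nj^2v_j\rho^{j-1}\ge\mathcal N_1.$$

These functions are locally Lipschitz between atoms of $\omega$, and can only decrease at an atom.

The transport term acts by composition with $\mathcal E^\lambda_{t',t}$. By (B.1), it contributes at most $-\gamma jv_j$ to $\dot v_j$, and so at most $-\gamma\mathcal N_2$ to $\dot{\mathcal N}_1$. We bound the other contributions by (B.2) and Lemma A.2. The truncation only removes terms from these bounds.

- The Laplacian of the degree-$j$ part has degree $j-2$ and norm at most $\mathsf CNj^2v_j$. The total contribution is at most $\mathsf CNn\rho^{-2}\mathcal N_2$.
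- The term $(u-c)\cdot\nabla$ gives degree $j-1$ and norm at most $\mathsf CL\sqrt Njv_j$. It contributes at most $\mathsf CL\sqrt N\rho^{-1}\mathcal N_2$.
- The term $B\cdot\nabla$ gives degree $j+1$ and norm at most $\mathsf C\sigma jv_j$. It contributes at most $\mathsf C\sigma\rho\,\mathcal N_2$.
- The product of the gradients of the parts of degrees $j$ and $k$ has degree $j+k-2$ and norm at most $\mathsf Cjkv_jv_k$. These products contribute at most $\mathsf C\rho^{-1}\mathcal N_1\mathcal N_2$.
- The parts of $\varphi$ of degrees $1,2,3$ have norms at most $\mathsf CL\sqrt N$, $\mathsf C\sigma L\sqrt N$ and $\mathsf C\sigma$. After time $T$, only the linear terms containing $u$ remain. Since $\sigma\rho^2\le1$, the contribution is at most $\mathsf CL\sqrt Ne^{-(t-T)_+}$.

For large $A$, as long as $\mathcal N_1\le r$, the first four contributions add up to at most $\gamma\mathcal N_2/2$. Then

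$$\dot{\mathcal N}_1\le-\tfrac\gamma2\mathcal N_1+\mathsf CL\sqrt Ne^{-(t-T)_+},\qquad\mathcal N_1(0)=0.$$

Hence $\mathcal N_1\le\mathsf CL\sqrt N\chi_t<r$, and this bound persists up to $T_1$. The constant term is an integral of a polynomial in the other coefficients, so the solution exists throughout. Finally, $|z|_\infty\le\rho'$ implies $|z|_t\le\rho$, and (B.2) gives $|\nabla P|\le\mathsf C\mathcal N_1$ there. ∎

### B.3 Locality and Decay of the Levels

Set $\alpha=\alpha_0/(1-e^{-1-1/\kappa})<1$, and note that $\psi_l\le\alpha^l$. If $|w|\le1/\alpha$, then $\operatorname{Re}\psi(w)\in[-\kappa\log2,1+\kappa]$ and $|\operatorname{Im}\psi(w)|\le\kappa\pi/2$. Thus $\psi(w)\in\mathcal D$. Let $J_l$ be the $l$th Taylor coefficient of $w\mapsto J^{\psi(w)}-2I$ on $\Gamma$.

**Proposition B.1.** *The variables of each monomial of $\Phi_l$ form a set of diameter at most $2l$. Also $J_l(i,j)=0$ when $\operatorname{dist}(i,j)>2l$, and $\|J_l\|\le\mathsf C\alpha^l\chi_t$. For $l\le L$ and complex $|z|_\infty\le\rho'$,*

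$$|\partial_i\Phi_l+(J_lz)_i|\le\mathsf CL\sqrt N\alpha^l\chi_t,\qquad|\partial_i\Phi_l|\le\mathsf C\rho\,\alpha^l\chi_t.\tag{B.3}$$

*Proof.* In (3.2), give each site $i$ its own parameter $\lambda_i$. It multiplies $g_i\partial_i\Phi$ and the $i$th summands of $\Theta$ and $\Phi_{\rm in}$. Expand the solution as a formal series $\sum_{\beta\ne0}\lambda^\beta\Phi_\beta$ over multi-indices. By uniqueness for (3.3),

$$\Phi_l=\sum_{|\beta|\le l}\big([w^l]\psi(w)^{|\beta|}\big)\Phi_\beta .$$

Let $\mathsf B(\beta)$ be the union of the balls $\mathsf B(i,1)$ with $\beta_i>0$. We claim that:

- $\Phi_\beta$ involves only the variables in $\mathsf B(\beta)$;
- it is the same for the system on any $U\supset\mathsf B(\beta)$;
- it vanishes unless these balls have a connected intersection graph.

Since $\mathcal L$ introduces no new variables, this is clear for $|\beta|=1$. For $|\beta|>1$, the equation for $\Phi_\beta$ is driven by terms $\nabla\Phi_{\beta'}\cdot\nabla\Phi_{\beta-\beta'}$ and $g_i\partial_i\Phi_{\beta-e_i}$. The first vanishes unless its factors share a variable. The second vanishes unless $i\in\mathsf B(\beta-e_i)$. The claim follows by induction, and the same argument applies to the system on any $U$.

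A connected union of at most $l$ unit balls has diameter at most $2l$. This proves the first assertion. It also shows that, for $l\le L$, the polynomial $\partial_i\Phi_l$ is the same on $\Gamma$ and on $U=\mathsf B(i,2L)$. When $c$, $B$ and $h$ are set to zero, the solution of (3.2) is $-\frac12z\cdot(J^\lambda-2I)z$ plus a constant. Both conclusions therefore hold for $(J_lz)_i$ as well.

We have $|U|\le N$. The solutions in Lemmas B.1 and B.2 are holomorphic in $\lambda\in\mathcal D$, because they solve finite polynomial systems of differential equations with jumps affine in $\lambda$. Cauchy's estimate on $|w|=1/\alpha$ gives the bound on $J_l$ and the first bound in (B.3). The second follows since $|(J_lz)_i|\le\|J_l\|\sqrt N\rho'$. ∎

## C Analysis for the NC Estimator

Let $\widehat\Phi=\sum_{l\le L}\Phi_l$. Define the NC restricted to the tube by

$$Z^{\mathcal T}=\mathbb E_Y\Big[1_{\mathcal T}\exp\Big(\int X_t\cdot\overline Y(dt)-\frac12\int|\Pi X_t|^2\omega(dt)\Big)\Big]$$

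for accepted data, and by $Z^{\mathcal T}=0$ otherwise.

### C.1 A Pathwise Bound

**Proposition C.1.** *For all accepted data, $\exp(U_0+\widehat\Phi(T_1,0))=(1+\mathcal O(\epsilon))Z^{\mathcal T}$.*

*Proof.* *Step 1: the residual.* Put $\delta_L=\sum_{l>L}\psi_l$, which is negligible, and

$$p=(\tfrac12\nabla\widehat\Phi-g)\cdot\nabla\widehat\Phi,\qquad p_L=\sum_{k+l\le L}(\tfrac12\nabla\Phi_k-\psi_kg)\cdot\nabla\Phi_l .$$

By (3.3), the residual of $\widehat\Phi$ in the untruncated equation is

$$\mathcal R(dt):=(\mathcal L\widehat\Phi+p)\,dt+\Theta(dt)-d\widehat\Phi=(p-p_L)\,dt+(p_L-\mathsf T_np_L)\,dt+\delta_L\Theta(dt).$$

On the complex polydisc of radius $\rho'$ we have $|g_i|\le\mathsf C\rho$. Since $\sum_k\psi_k=1$, the bound (B.3) gives $|p_L|\le\mathsf Cd\rho^2$ and $|p-p_L|\le\mathsf Cd\rho^2L\alpha^L$ there. Cauchy's estimate for the homogeneous parts of $p_L$ then shows that, for $|z|_\infty\le r$,

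$$|p_L-\mathsf T_np_L|\le\mathsf Cd\rho^2(r/\rho')^n\le\mathsf Cd\,\Lambda^{-A}e^{-\Lambda}\le\epsilon/T_1.$$

The other two terms of $\mathcal R$ have negligible total mass, by Lemma A.2. Hence every path in $\mathcal T$ satisfies

$$\Big|\delta_L\Phi_{\rm in}(z_0)+\int\mathcal R(dt,z_t)\Big|\le\mathsf C\epsilon.\tag{C.1}$$

*Step 2: time reversal.* We compare the weighted signal with a backward diffusion, as in [1]. Put

$$b=g-z,\qquad S=\widehat\Phi+\log\phi,\qquad\tilde b=\nabla S-b.$$

Let $\mathbb Q_x$ be the law of the path which ends at $x$ and, run backwards, has drift $\tilde b$ and unit noise. We cut off both drifts outside the cube of radius $r$, which has no effect on $\mathcal T$.

Wiener measure with Lebesgue initial law is invariant under time reversal, and reversal changes the sign of Stratonovich integrals. With respect to this measure, Girsanov's theorem gives the following densities on $\mathcal T$ for the law of $z$ and for $\int e^{S(T_1,x)}\mathbb Q_x\,dx$:

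$$\phi(z_0)\exp\Big(\Phi_{\rm in}(z_0)+\int b\circ dz-\frac12\int(|b|^2+\operatorname{div}b)\,dt\Big),$$

$$\exp\Big(S(T_1,z_{T_1})-\int\tilde b\circ dz-\frac12\int(|\tilde b|^2+\operatorname{div}\tilde b)\,dt\Big).$$

The weight in $Z^{\mathcal T}$ equals $e^{U_0}\exp(\int z\cdot h(dt)-\frac12\int|\Pi z|^2\omega(dt))$. Multiply the first density by this weight, divide by the second, and expand $S(T_1,z_{T_1})$ by the chain rule. The stochastic integrals cancel. Since

$$\tfrac12\nabla\cdot\nabla S+\tfrac12|\nabla S|^2-b\cdot\nabla S-\operatorname{div}b=\mathcal L\widehat\Phi+p+2g\cdot z-\operatorname{div}g,$$

the ratio is $\exp(U_0+\delta_L\Phi_{\rm in}(z_0)+\int\mathcal R(dt,z_t))$. By (C.1),

$$Z^{\mathcal T}=e^{U_0+\mathcal O(\epsilon)}\int_{|x|_\infty\le L}e^{\widehat\Phi(T_1,x)}\,\mathbb Q_x(\mathcal T)\,\phi(x)\,dx.\tag{C.2}$$

*Step 3: the backward process stays in the tube.* At $\lambda=1$ we have $J^1=2I+\sum_lJ_l$, and the tail $l>L$ is negligible. By Proposition B.1, the entries of $D^1$ decay exponentially with distance. By the same proposition and Lemma A.2,

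$$\tilde b_t(z)=-D^1_tz+\mathcal O(L\sqrt N)\qquad\text{for }|z|_\infty\le r.$$

By (B.1), Lemma A.1 applies in reversed time. Outside an event of negligible probability, the driving noise oscillates by at most $\sqrt L$ on unit intervals. Started from $|x|_\infty\le L$, the process then stays below $\mathsf CL\sqrt N<r$ up to its exit time, so it does not exit. Thus $1-\mathbb Q_x(\mathcal T)$ is negligible.

Finally, $\chi_{T_1}$ is negligible. By (B.3), so is $|\widehat\Phi(T_1,x)-\widehat\Phi(T_1,0)|$ for $|x|_\infty\le L$. The $\phi$-mass outside this cube is negligible too, and (C.2) gives the result. ∎

### C.2 The Discretized Data

**Proposition C.2.** *In both cases, $\tilde{\mathbb E}|e^{\bar\xi}Z^{\mathcal T}-Z|\le\mathsf C\epsilon$.*

*Proof.* In case (D) we have $Z^{\mathcal T}\le Z$. The left side is then the probability that the data are rejected or $z\notin\mathcal T$, so Lemma A.3 applies.

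Consider case (C). Put $\epsilon_1=(R+r)\Delta\sqrt{dT}\le\epsilon/L$. Let $\|\cdot\|_T$ be the norm of $L^2([0,T];\mathbb R^d)$, and let $\mathsf P$ average over cells.

*Step 1: a bounded drift.* Let $X'$ follow $X$ until it leaves the open cube of radius $R+2r$, and freeze its drift $b_t$ afterwards. Take $b=0$ if $X_0$ is outside this cube. Then $b=\mathcal O(R+r)$. On any interval, the oscillation of $b_i$ is at most $\mathsf C$ times the sum of the oscillations of $X'_j$ over $j\in\mathsf B(i,1)$.

Let $Y'$ and $Z'$ be the corresponding data and NC. By (A3), $\tilde{\mathbb E}|Z-Z'|\le2\epsilon$. Replacing $X$ by $X'$ does not change $Z^{\mathcal T}$.

*Step 2: the data between grid points.* The likelihood of the grid values of $Y'$ is

$$Z^\Delta=\mathbb E_Y\exp\Big(\int X'_t\cdot\overline Y(dt)-\tfrac12\|\mathsf P\Pi X'\|_T^2\Big).$$

Let $Z^{(j)}$ be its analogue on the grid of mesh $2^{-j}\Delta$. This is the density of a mixture of shifts of a standard Gaussian vector. The gradient of its logarithm is the posterior mean of $\Pi X'$, averaged over the finer cells.

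Apply the Gaussian logarithmic Sobolev inequality [9] in the directions orthogonal to the range of $\mathsf P$, conditionally on the others. With the inequalities of Pinsker and Jensen, this gives

$$\big(\tilde{\mathbb E}|Z^{(j)}-Z^\Delta|\big)^2\le\mathbb E\|(I-\mathsf P)\widehat X\|_T^2\le\Delta^2\,\mathbb E\|\partial_t\widehat X\|_T^2,\qquad\widehat X_t=\mathbb E[X'_t\mid Y'].$$

A law with relative entropy $\mathcal H$ with respect to Wiener measure has a mean path $w$ with $\|\dot w\|_T^2\le2\mathcal H$. Applying this to the law of $W$ given $Y'$, we obtain

$$\mathbb E\|\partial_t\widehat X\|_T^2\le2\,\mathbb E\|b\|_T^2+4\,I(W;Y'),$$

where $I$ denotes mutual information.

We have $I(W;Y')\le I(X';Y')$. By Duncan's theorem [10], the latter is half the integrated mean square error of the best causal estimate of $\Pi X'$. Consider the causal estimate $d\mu=dY'-\mu\,dt$ with $\mu_0=\Pi m_0$. Its error solves $de=(\Pi b-e)dt+\Pi\,dW-dV$, so it has mean square $\mathcal O((R+r)^2)$ in each coordinate. Letting $j\to\infty$ and using martingale convergence, we conclude that $\tilde{\mathbb E}|Z'-Z^\Delta|\le\mathsf C\epsilon_1$.

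*Step 3: the correction $\bar\xi$.* The exponent in $Z^{\mathcal T}$ is that in $Z^\Delta$ minus $\xi=\frac12[X',X']$, where

$$[x,x']=\int_0^T(I-\mathsf P)\Pi x\cdot(I-\mathsf P)\Pi x'\,dt.$$

Write $X'=X_0+W+F^0+F^1$, where $F^0$ integrates the drift frozen at the left end of each cell. For $k\ge1$, we bound the parts of $\xi-\bar\xi$ in $\mathbb L_k$.

- The term $\frac12[W,W]$ is a Gaussian quadratic form with mean $\bar\xi$ and variance $\mathcal O(\Delta^3dT)$. By hypercontractivity, its centred norm is at most $\mathsf Ck\epsilon_1$.
- The term $[W,F^0]$ is an Itô integral whose integrand is $\mathcal O((R+r)\Delta^2)$. Its norm is at most $\mathsf C\sqrt k\,\epsilon_1$.
- Each cell and coordinate contributes at most $\Delta^2\operatorname{osc}(W_i)\operatorname{osc}(b_i)$ to $|[W,F^1]|$. By Minkowski's inequality, the norm is at most $\mathsf Ck\,dT(\Delta^2+(R+r)\Delta^{5/2})\le\mathsf Ck\epsilon_1^2$.
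- Finally, $0\le[F^0+F^1,F^0+F^1]\le\mathsf C\epsilon_1^2$.

It follows that $\mathbb E|e^{\bar\xi-\xi}-1|\le\sum_{k\ge1}(\mathsf Ck\epsilon_1)^k/k!\le\mathsf C\epsilon_1$. Passing to the joint law of $(X',Y')$ and using Lemma A.3,

$$\tilde{\mathbb E}|e^{\bar\xi}Z^{\mathcal T}-Z^\Delta|\le\mathbb E|e^{\bar\xi-\xi}-1|+2\epsilon.$$

The three steps together give the claim. ∎

### C.3 Proof of Theorem 3.1

By Proposition C.1, $\widehat Z=(1+\mathcal O(\epsilon))e^{\bar\xi}Z^{\mathcal T}$ for all data. Since $\tilde{\mathbb E}Z=1$, Proposition C.2 and (2.1) give the error bound.

For the cost, fix a cell or the interval $(T,T_1]$, and let $s$ be the time since its start. There $g$ and the density of $\Theta$ are polynomials of degree at most two in $s$. Any atom of $\Theta$ is added at the right end.

The operator $\mathcal L$ acts on terms of degree $j$ as $-j$ plus an operator which lowers the degree. Taking the levels in increasing order and the degrees in decreasing order, each coefficient therefore solves

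$$\dot x=-jx+(\text{known terms}),\qquad0\le j\le n.$$

By induction, each coefficient of $\Phi_l$ is a linear combination of the functions $s^ke^{-k's}$, with integers $0\le k,k'\le(2l-1)(n+3)$. Such combinations can be multiplied, and these equations solved exactly, in $L^{\mathsf C}$ operations.

By Proposition B.1, each $\partial_i\Phi_l$ has at most $(N+1)^n$ monomials. One cell thus costs at most

$$dL^{\mathsf C}(N+1)^{2n}\le d\,\Lambda^{\mathsf C\log A}\exp\Big(\frac{\mathsf C\Lambda\log A}{A}\Big)\le\mathsf C_\eta\,d\,\mathcal S^{\eta/2},$$

once $A$ is large in terms of $(M,\eta)$. The number of cells is at most $T(R+\tau^{-1})$ in case (D), and at most $2TL(R+r)\sqrt{dT}/\epsilon$ in case (C). Since $Lr\le\mathsf C_\eta\mathcal S^{\eta/2}$, the result follows. ∎

## D Analysis for the Lower Bound and the Applications

### D.1 Proof of Proposition 3.1

We use a conditional variance argument, in the manner of Clark and Cameron [6]. Let $\mathcal K$ be the covariance operator of $X$. It has kernel $\frac12e^{-|t-s|}I$, so $0\le\mathcal K\le I$. We can write $\dot Y=(I+\mathcal K)^{1/2}\zeta$ for a white noise $\zeta$, and then $\log Z=\frac12\langle\zeta,\mathcal K\zeta\rangle+\text{const}$.

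Add all integer times to the design. This divides the $d$ copies of $[0,T]$ into at most $Q+dT$ intervals, of lengths $\ell_j\le1$. Let $\mathsf P$ project onto the associated step functions, and let $\mathsf P'$ project onto their image under $(I+\mathcal K)^{1/2}$. The data enter the estimator only through $\mathsf P'\zeta$.

Resample $(I-\mathsf P')\zeta$ independently, and let $D$ be the resulting change in $\log Z$. In the Hilbert–Schmidt norm,

$$\begin{aligned}\mathbb ED^2&=\|\mathcal K\|_{HS}^2-\|\mathsf P'\mathcal K\mathsf P'\|_{HS}^2\ge\|(I-\mathsf P')\mathcal K\|_{HS}^2\\&\ge\|(I-\mathsf P)(I+\mathcal K)^{-1/2}\mathcal K\|_{HS}^2\ge\tfrac12\|(I-\mathsf P)\mathcal K\|_{HS}^2 .\end{aligned}$$

For $t$ and $s$ in adjacent unit intervals, the kernel is monotone in $t$, with slope at least $e^{-2}/2$ in absolute value. Hence

$$\mathbb ED^2\ge\mathsf c\sum_j\ell_j^3\ge\mathsf c\,(dT)^3/(Q+dT)^2.$$

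Since $D$ is a Gaussian quadratic form, hypercontractivity and the Paley–Zygmund inequality give $\mathbb E[1\wedge|D|]\ge\mathsf c\,(1\wedge(\mathbb ED^2)^{1/2})$.

On the other hand, resampling leaves the estimator unchanged, and $1\wedge|\log x|\le2|x-1|$. Thus $\mathbb E[1\wedge|D|]\le4\epsilon$. For small $\epsilon_0$, this gives $Q+dT\ge\mathsf c(dT)^{3/2}/\epsilon\ge2dT$, and the claim follows. ∎

### D.2 Proof of Corollary 4.1

Put $\ell=2+\log(dT/\epsilon)$. Here constants may depend on $K$, and on $q$ in regime (b).

*A bound on the signal.* Let $d\zeta=-\beta\zeta\,dt+\sqrt q\,dW$, with $\zeta_0=0$ and $\beta=1+\mathsf C_0q\ell$. Fix a small absolute constant $\mathsf c_0$. A Gaussian union bound gives

$$\mathbb P\Big(\sup_{t\le T}|\zeta_t|_\infty>\mathsf c_0\Big)\le\mathsf Cd\beta Te^{-\mathsf c\beta/q}\le\epsilon/2$$

for large $\mathsf C_0$. For large $A'$, we also have $|x(0)|_\infty\le K+1$ with probability at least $1-\epsilon/2$. We work on the event where both bounds hold.

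Let $v=x-\zeta$ and $G=K+\beta$. For a site $j$ and a length $\Xi\ge1$, put $w_i=e^{-|i-j|/\Xi}$, using the distance on the ring, and $E_j=\sum_iw_iv_i^2$. The cubic terms in $\dot E_j$ nearly cancel:

$$\sum_iw_iv_i(v_{i+1}-v_{i-2})v_{i-1}=\sum_i(w_i-w_{i+1})v_{i-1}v_iv_{i+1}\le\mathsf C\,\Xi^{-1}|v|_\infty E_j .$$

The terms quadratic in $v$ and linear in $\zeta$ are at most $\mathsf C\mathsf c_0E_j$, and the remaining forcing is $\mathcal O(G)$. Hence

$$\tfrac12\dot E_j\le-\big(\tfrac12-\mathsf C|v|_\infty/\Xi\big)E_j+\mathsf CG^2\Xi .$$

While $|v|_\infty\le\mathsf c\,\Xi$, this gives $|v|_\infty^2\le\max_jE_j\le\mathsf CG^2\Xi$. Taking $\Xi$ to be a large multiple of $G^2$ closes the estimate. So, with probability at least $1-\epsilon$, we have $\sup_{t\le T}|x(t)|_\infty\le R_0$. Here $R_0=\mathsf C$ in regime (a), where $\beta\le2$, and $R_0=\mathsf C\ell^2$ in regime (b).

*Rescaling.* Let $k=\sqrt{q/\delta}$, $s=(q\delta)^{1/4}$ and $X_t=x(t/k)/s$. Rescaling the data accordingly leaves the likelihood unchanged. We obtain the model of Section 2 with horizon $kT$ and

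$$p_0=1,\qquad\sigma=s/k,\qquad R=R_0/s.$$

The graph joins sites at ring distance at most two. Thus (A1) and (A3) hold.

On the cube of radius $R$, the Jacobian is $k^{-1}(-I+F)$, where $\|F\|\le\mathsf CR_0$. The entry $F_{ij}$ vanishes unless $j\in\{i-2,i-1,i+1\}$. In regime (b), the Jacobian has norm at most one and $\Pi=I$, so (A2) holds. In regime (a), we have $k=1$ and $(I-\Pi)F(I-\Pi)=0$. Therefore

$$v\cdot Fv\le2\|F\|\,|\Pi v|\,|v|\le\tfrac12|v|^2+2\|F\|^2|\Pi v|^2,$$

which gives (A2) with $M$ depending only on $K$.

In both regimes, $\sigma\le\mathsf C\sqrt\delta$ and $\Lambda\le\mathsf C(\ell+\log(1/\delta))$, where the latter constant also depends on $\tau$ in case (D). Hence $\sigma\le\Lambda^{-A}$ for large $A'$. The costs follow by substituting $R$ and the horizon $kT$ in Theorem 3.1. ∎

### D.3 Proof of Corollary 4.2

Let $Z_\pi=\int Z_\theta\,\pi(d\theta)$, which is the density of $Y$ under the Bayesian model. Normalizing the two measures gives

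$$\|\widehat\pi^Y-\pi^Y\|_{\rm TV}\le Z_\pi^{-1}\int|\widehat Z_\theta-Z_\theta|\,\pi(d\theta).$$

The expectation of the right side is $\int\tilde{\mathbb E}|\widehat Z_\theta-Z_\theta|\,\pi(d\theta)$. By (2.1) and Theorem 3.1, this is at most $\mathsf C\epsilon$. ∎
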